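# Janus: Kernel estimation with one sample path of a separable Gaussian process

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gaussian process models are routinely fitted to a single function observed on a bounded domain. For product kernels, the consistency of this practice has been established one parametric family at a time. We show that no parametric or smoothness assumption is needed. From one sample path on an $M\times M$ grid, a closed-form estimator recovers the value of an arbitrary stationary product kernel at any grid lag with error $O(M^{-1/2})$, relative to the variance. The constant is absolute, the only condition is a nonsingular Gram matrix, and the rate is minimax optimal. Without stationarity, two paths give the same rate, while no estimator based on one path is consistent, even if it sees the whole path. A variant of the one-path estimator is consistent under noisy observations at random inputs.

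## 1. Introduction

Gaussian processes are a standard prior in regression, Bayesian optimization and computer experiments, and their kernel is usually learned from data. Often the data come from a single function. For example, a flexible product of stationary kernels can be fitted to one image in order to extrapolate its texture [17]. Likewise, a spatiotemporal record is one realization of a field, whose covariance is often modeled as a spatial factor times a temporal one. Sampling such a function more densely gives more data but no independent replicate. This paper determines when these data identify a product kernel, and at what rate.

We call a centered Gaussian process $f$ on $\mathcal X\times\mathcal Y$ *separable* if its kernel has the form
$$
K\big((x,y),(x',y')\big)=k_1(x,x')\,k_2(y,y'). \tag{1}
$$
Each of $\mathcal X$ and $\mathcal Y$ may be multidimensional, so (1) includes every kernel that is a product over two or more coordinates.

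The regime in which the domain stays fixed and the sampling becomes dense is known as fixed-domain asymptotics [12]. Its best-known result is negative: in dimension at most three, neither the variance nor the lengthscale of an isotropic Matérn kernel can be estimated consistently [20].

Product kernels behave better. Ying [18] proved consistency for products of exponential kernels, and van der Vaart [14] proved efficiency. Loh and Lam [10] treated the lengthscales of the squared exponential kernel, and Loh [9] treated products of at least three Matérn-$3/2$ kernels. These proofs use explicit formulas for the Gram matrices of the family in question. Nonparametric guarantees typically let the number of paths [8, 16] or the domain [15] grow. As far as we know, it has remained open whether a general stationary kernel of the form (1) can be learned from one path on a bounded domain, and how many paths are needed without stationarity.

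### 1.1. Our approach and contributions

On a grid, a path is a random matrix with row covariance $A$ and column covariance $B$. Its columns are scaled samples from $A$, but under dense sampling they are worth only a bounded number of independent ones. Decorrelating them requires $B$, and estimating $B$ requires $A$.

We avoid this circle by working with subspaces. Take two independent matrices with the same row covariance and keep their first $p+q-1$ rows. The first $p$ columns of one and the first $q$ columns of the other span subspaces that meet in a line. The law of this line depends on neither column covariance. We prove that, as $(p,q)$ ranges over an $m\times m$ square, these lines are worth order $m$ independent samples. Under stationarity, the even and odd parts of a single path supply the independent matrices. We call the resulting method Janus.

Our contributions are:

1. An estimator of any stationary kernel (1) from $n\ge1$ paths, with risk $O(1/(nM))$, and a matching lower bound.
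2. The same rate for any kernel (1) from $n\ge2$ paths.
3. The exact number of paths that determine a general product kernel with infinite-rank factors: two for two factors, and one for three or more.
4. Consistency for stationary kernels from noisy values of one path at random inputs.

Section 2 defines the estimators, and Section 3 states the main results and discusses earlier work. Section 4 presents the variance bound behind them. Section 5 treats noise, and Section 6 concludes. The proofs are in the appendices.

### 1.2. Notation

For a matrix $X$, let $X[i,j]$ be its leading $i\times j$ block, and let $X[i]=X[i,i]$. We write $\|\cdot\|$ for the Euclidean and operator norms, $s_{\min}$ for the least singular value, and $\Pi_F$ for the orthogonal projection onto $F$. Total variation distance is denoted by TV. The letters $C,c$ denote positive constants, which are absolute unless stated otherwise.

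A *standard* matrix has i.i.d. $N(0,1)$ entries. We write $X\sim\mathrm{MN}(A,B)$ if $X$ is centered Gaussian with $\operatorname{Cov}(X_{ij},X_{i'j'})=A_{ii'}B_{jj'}$. When $A,B\succ0$, this means that $X=LZU$ with $Z$ standard, where $A=LL^T$ and $B=U^TU$, with $L$ lower triangular and $U$ upper triangular. Finally, $\ell_r=\mathbb E\log\chi^2_r$.

## 2. The model and the method

### 2.1. Problem definition

We observe $n$ independent paths of a process satisfying (1) on a product design with $M$ distinct points in each of $\mathcal X$ and $\mathcal Y$. Let $\kappa$ be the largest variance of $f$ on the design. For design points $z,z'$, the risk of an estimator is
$$
\mathcal R(\widehat K;z,z')=\mathbb E\min\Big\{1,\ \big(\widehat K(z,z')-K(z,z')\big)^2/\kappa^2\Big\}.
$$
The kernel is *stationary* if $\mathcal X\subset\mathbb R^{d_1}$, $\mathcal Y\subset\mathbb R^{d_2}$, and each factor depends only on the difference of its arguments. We then write $K(h)$ for its value at lag $h$, so that $\kappa=K(0)$.

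### 2.2. The corner statistic

Our building block estimates the log variance of the top left entry of a matrix. Fix $m\ge2$ and let $I=\{m+1,\dots,2m\}$. Let $X,Y$ be $4m\times4m$ matrices. For $p,q\in I$ and $j=p+q-1$, solve the square linear system
$$
X[j,p]\,\xi=Y[j,q]\,\zeta,\qquad \xi_p=1. \tag{2}
$$
Let $r_{pq}(X,Y)$ be the first coordinate of $X[j,p]\xi$. Define
$$
R(X,Y)=\frac1{m^2}\sum_{p,q\in I}\log r_{pq}(X,Y)^2,\qquad
D(X)=\frac1m\log\Big(\frac{\det X[2m]}{\det X[m]}\Big)^2 .
$$
Given a third matrix $Y'$, the *corner statistic* is
$$
T(X,Y,Y')=R(X,Y)+R(X^T,Y'^T)-D(X)-c_m, \tag{3}
$$
where
$$
c_m=\frac3m\sum_{p\in I}\ell_p-\frac2{m^2}\sum_{p,q\in I}\ell_{p+q-1}.
$$
It has no tuning parameter and takes $O(m^5)$ arithmetic operations. We apply it when $Y$ has the same row covariance as $X$, and $Y'$ has the same column covariance as $X$.

### 2.3. Janus for stationary kernels

Let $M=8m$, and let the design be $\{\pm x_i\}_{i\le4m}\times\{\pm y_j\}_{j\le4m}$. For $\sigma,\tau\in\{\pm1\}$, form the parity components
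$$
X^{\sigma,\tau}_{ij}=\tfrac14\big[f(x_i,y_j)+\sigma f(-x_i,y_j)+\tau f(x_i,-y_j)+\sigma\tau f(-x_i,-y_j)\big].
$$
Let $T^{\sigma,\tau}=T(X^{\sigma,\tau},X^{\sigma,-\tau},X^{-\sigma,\tau})$, averaged over the paths if $n>1$. For $a,b\in\{0,1\}$, set
$$
\widehat K(2ax_1,2by_1)=\sum_{\sigma,\tau}\sigma^a\tau^b\exp(T^{\sigma,\tau}). \tag{4}
$$
Relabeling the design gives every lag $(2ax_i,2by_j)$.

The center of symmetry is arbitrary. For each lag of an equispaced $M\times M$ grid in the plane, some subgrid with at least $\lfloor(M-1)/2\rfloor$ symmetric pairs per axis has that lag in the above form. Thus (4) covers all lags of such a grid.

### 2.4. Janus for replicates

Now let the kernel and the design be arbitrary, with $M=4m$ and $n\ge2$. For $z=(x,y)$ and $z'=(x',y')$, put $a_\sigma=\frac12(\delta_x+\sigma\delta_{x'})$ and $b_\tau=\frac12(\delta_y+\tau\delta_{y'})$. We extend $f$, $k_1$ and $k_2$ bilinearly to such functionals.

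If $a_\sigma$ and $b_\tau$ are nonzero, invertible row and column operations make $f(a_\sigma,b_\tau)$ the top left entry of the data matrix. Apply these operations to two paths to obtain $X$ and $Y$. Let $T^{\sigma,\tau}$ be the average of $T(X,Y,Y)$ over $\lfloor n/2\rfloor$ disjoint pairs of paths, and set
$$
\widehat K(z,z')=\sum_{\sigma,\tau}\sigma\tau\exp(T^{\sigma,\tau}), \tag{5}
$$
omitting terms with $a_\sigma=0$ or $b_\tau=0$.

## 3. Theoretical results

We use the following assumptions.

**(A1)** The Gram matrices of $k_1$ and $k_2$ on the design are nonsingular.

**(A2)** The kernel is stationary, and the design is symmetric as in Section 2.3.

Assumption (A1) places no bound on the eigenvalues. It holds for every strictly positive definite kernel.

**Theorem 3.1.** *Suppose that (A1) and (A2) hold and that $n\ge1$. At each of its lags, the estimator (4) has risk at most $C/(nM)$. In particular, for $0<t\le1$,*
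$$
\mathbb P\big(|\widehat K(h)-K(h)|>tK(0)\big)\le\frac{C}{nMt^2}.
$$

**Theorem 3.2.** *Fix any $M\times M$ product design in $\mathbb R^{d_1}\times\mathbb R^{d_2}$ and any two design points $z,z'$. Every estimator of $K(z,z')$ from $n$ paths has risk at least $c/(nM)$ for some continuous stationary kernel satisfying (A1). This holds even if $k_2$ is known.*

### 3.1. Discussion

The natural estimator of a correlation in $A$ is the sample correlation of two rows. Under spectral assumptions, Zhou [21] bounds its error by a multiple of $(\|B\|_F/\operatorname{tr}B)\sqrt{\log M/n}$. For a continuous kernel on increasingly fine regular grids, $\|B\|_F/\operatorname{tr}B$ has a positive limit. This reflects a real limitation: for $n=1$, the sample correlation converges to the cosine of the angle between two random functions.

If $B$ were known, whitening would give $nM$ independent columns. Theorem 3.1 attains the corresponding rate with both factors unknown, and it also recovers the overall scale. For $n=1$ this is the rate at which maximum likelihood estimates the lengthscales in Ying's exponential model [18]. The same constant serves for rough, analytic and even discontinuous kernels.

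### 3.2. Relaxing the stationarity assumption

**Theorem 3.3.** *Suppose that (A1) holds and that $n\ge2$. For all design points $z,z'$, the estimator (5) has risk at most $C/(nM)$.*

By Theorem 3.2 this rate is optimal. The next result shows that the second path is necessary.

Let $\mathcal K_d$ be the class of kernels $\prod_{i=1}^dk_i(z_i,z_i')$ on $[-1,1]^d$ whose factors are continuous and of infinite rank. We say that $n$ paths *determine the kernel* if, for all $z,z'$, some measurable function of the $n$ complete paths equals $K(z,z')$ almost surely under every $K\in\mathcal K_d$.

**Theorem 3.4.**

*(a) For $d=1$, no finite number of paths determines the kernel.*

*(b) For $d=2$, two paths determine the kernel, and distinct kernels in $\mathcal K_2$ give mutually singular laws for one path.*

*(c) For $d=2$, no sequence of estimators based on one path is consistent for $\operatorname{Var}f(-1,-1)$, or for the correlation of $f(-1,-1)$ and $f(1,-1)$. This holds even when both factors are known to be entire functions.*

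*(d) For $d\ge3$, one path determines the kernel.*

In the terminology of [12, Section 6.2], parts (b) and (c) say that the whole kernel is microergodic in $\mathcal K_2$, yet cannot be estimated from one path.

### 3.3. Related work

Recent general theories of fixed-domain estimation [1, 4] concern the Matérn family and related models. The spectral assumption of [4] fails for product kernels, as that paper notes in its survey of parametric results. Qaqish and Li [11] study the identifiability of parameters of holomorphic kernels. Theorem 3.4 shows that, in a nonparametric class, mutual singularity does not by itself give an estimator.

For Kronecker covariances, Zhou [21] estimates both factors from one matrix when they are well conditioned and have sparse inverses. We use two devices from that analysis. The nuisance factor is made to enter only through a scalar that cancels, and the error is controlled by the mean squared correlation among the vectors serving as samples. Here those vectors are the intersections (2), whose correlations do not depend on $B$. Zhan and Katzfuss [19] analyze dense sampling for Green's function covariances, under a lower bound on the number of replicates.

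Franks, Oliveira, Ramachandran and Walter [5] give bounds for the maximum likelihood estimator that are free of condition numbers. The best sample threshold we know is that of He and Cheng [6]. For $d$ factors of size $M$, it requires $nM^d\ge Cd^2M^2$, and part (d) of Theorem 3.4 can also be deduced from their result. With two factors, their theorem needs $n$ above an unspecified constant, and its relative operator norm bound is of order $n^{-1/2}$. For one or two large square matrices, the unrestricted likelihood does not have a unique maximizer [3]. These are the cases settled here.

Estimating a covariance from directions alone is classical [13], as is the splitting of a stationary process into even and odd parts. The priors in the proof of Theorem 3.4(c) use almost invariant measures on the triangular group, a device from Hunt–Stein theory [7].

## 4. Estimation of the corner variance

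The risk bounds above rest on the following theorem.

**Theorem 4.1.** *Let $A,B,A',B'$ be positive definite $4m\times4m$ matrices. Let*
$$
X\sim\mathrm{MN}(A,B),\qquad Y\sim\mathrm{MN}(A,B'),\qquad Y'\sim\mathrm{MN}(A',B),
$$
*with $X$ independent of $(Y,Y')$. Then*
$$
\mathbb E\,T(X,Y,Y')=\log(A_{11}B_{11}),\qquad \operatorname{Var}T(X,Y,Y')\le C/m .
$$

### 4.1. Cancellation of the nuisance factors

**Lemma 4.2.** *Let $X=LZU$ and $Y=LZ'U'$, where $Z,Z'$ are independent and standard, $L$ is lower triangular, $U,U'$ are upper triangular, and $L,U,U'$ are invertible. Almost surely,*
$$
R(X,Y)=\log L_{11}^2+\frac1m\sum_{p\in I}\log U_{pp}^2+R(Z,Z'),
$$
$$
D(X)=\frac1m\sum_{p\in I}\log (L_{pp}^2U_{pp}^2)+D(Z).
$$

The sums involve conditional variances, which can be arbitrarily small. They cancel exactly in (3). In both of our applications, the law of the error of $T$ therefore does not depend on the kernel.

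### 4.2. Variance bounds for standard matrices

For $\alpha=(p,q)\in I^2$, let $\xi$ solve (2) for $(Z,Z')$, and define
$$
e_\alpha=\xi/\|\xi\|\in\mathbb R^p,\qquad u_\alpha=Z[m,p]e_\alpha\in\mathbb R^m,\qquad \hat u_\alpha=u_\alpha/\|u_\alpha\|.
$$

**Lemma 4.3.** *With $j=p+q-1$, the variable $\|u_\alpha\|^2$ is distributed as the product of independent $\chi^2_q$ and $\mathrm{Beta}(m/2,(j-m)/2)$ variables. Moreover, for all $\alpha,\alpha'\in I^2$,*
$$
\mathbb E\langle\hat u_\alpha,\hat u_{\alpha'}\rangle^2\le\frac{C}{1+\|\alpha-\alpha'\|_\infty}. \tag{6}
$$

**Lemma 4.4.** *We have $\mathbb ER(Z,Z')=m^{-2}\sum_{p,q\in I}(\ell_p+\ell_q-\ell_{p+q-1})$ and $\operatorname{Var}R(Z,Z')\le C/m$.*

Averaging (6) along a line of indices would give $(\log m)/m$. Averaging over a square gives $1/m$, which is why both $p$ and $q$ vary.

## 5. Noisy and scattered observations

We now consider the usual regression setting. Let $d=d_1+d_2$. We observe
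$$
v_i=f(z_i)+\varepsilon_i,\qquad i=1,\dots,N,
$$
for one jointly measurable path $f$. The inputs $z_i$ are i.i.d. uniform on $[-1,1]^d$. The errors are i.i.d. with mean zero and finite unknown variance. The path, the inputs and the errors are independent.

**(A3)** The factors $k_1,k_2$ are continuous and stationary on $\mathbb R^{d_1},\mathbb R^{d_2}$, and the support of each spectral measure has positive Lebesgue measure.

This includes Matérn, squared exponential, rational quadratic and spectral mixture factors. To estimate $K(h)$ at $h=(2x,2y)\in[-2,2]^d$, perform steps 1 and 2 for each *level* $m$, meaning each power of two with $2\le m\le N^{1/(32d)}$.

1. Partition $[-1,1]^{d_1}$ into cubes of side $1/(4m)$. Choose $4m$ antipodal pairs of cubes, with $x$ in the closure of the first cube. Do the same for $y$. This gives an $8m\times8m$ array of product cells.
2. Let $\widehat F_m$ have entries $(8m)^dN^{-1}\sum_iv_i\mathbf 1\{z_i\in\text{cell}\}$. Put $\widetilde F_m=\widehat F_m+N^{-1/3}G_m$, where $G_m$ is an independent standard matrix. Accept $m$ if $s_{\min}(\widetilde F_m)\ge N^{-1/16}$.
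3. For the largest accepted $m$, let $\widetilde K_N(h)$ be the estimator (4), with $a=b=1$, applied to $\widetilde F_m$. Return zero if no level is accepted.

**Theorem 5.1.** *Under (A3), $\widetilde K_N(h)\to K(h)$ in probability for every $h\in[-2,2]^d$. Suppose in addition that $K$ is Hölder continuous, and that both factors have spectral densities bounded below by a positive multiple of $(1+\|\omega\|)^{-\gamma}$ for some $\gamma$. Then $\widetilde K_N(h)-K(h)=O_P(N^{-\beta})$ for some $\beta>0$ depending on $K$.*

The estimator does not need to know the smoothness or the noise level.

**Remark 5.2.** Put any prior on kernels satisfying (A3), viewed as elements of $C([-2,2]^d)$, and fix the noise law. By dominated convergence, $\widetilde K_N(h)\to K(h)$ in probability under the joint law. The added Gaussian matrices are independent of the kernel and the data, so the posterior of $K(h)$ given the entire data sequence is a point mass. Countably many lags determine $K$. Doob's martingale argument [2] then gives posterior consistency in the supremum norm for prior-almost every kernel.

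## 6. Conclusion

A single factorization of a stationary kernel is enough to make it learnable from one function on a bounded domain. On a grid, the minimax rate is the same as if one factor were known. Without stationarity, exactly one more path is needed.

Our bounds hold at each lag separately, and we have not proved a sharp rate in the supremum norm. The noiseless estimator assumes exact arithmetic and can be numerically unstable for very smooth kernels. Theorem 5.1 tolerates noise, but we do not claim that its exponent is optimal. The minimax rate under noise remains open.

## Appendix A. Proofs for Section 4

We use four standard facts.

- **(F1)** $\operatorname{Var}\log\chi^2_r\le6/r$. The logarithm of a $\mathrm{Beta}(r/2,(s-r)/2)$ variable has mean $\ell_r-\ell_s$ and variance at most $6/r$. A squared coordinate of a uniform unit vector in $\mathbb R^s$ has this law with $r=1$.
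- **(F2)** For standard $Z$, $(\det Z[r])^2$ is distributed as a product of independent $\chi^2_1,\dots,\chi^2_r$ variables.
- **(F3)** For standard $Z$, $\mathbb E\|Z[m,2m]\|^2\le Cm$.
- **(F4)** If $g,g'$ are jointly Gaussian $N(0,1)$ variables with correlation $\rho$, then $\operatorname{Cov}(\log g^2,\log g'^2)\le6\rho^2$. This follows from Mehler's formula, since an even function has no odd Hermite components.

All rank statements below hold almost surely.

**Proof of Lemma 4.2.** By triangularity,
$$
X[j,p]=L[j]\,Z[j,p]\,U[p],\qquad Y[j,q]=L[j]\,Z'[j,q]\,U'[q].
$$
If $\xi$ solves (2) for $(X,Y)$, then the last coordinate of $U[p]\xi$ is $U_{pp}$. Hence $U[p]\xi/U_{pp}$ is the solution for $(Z,Z')$, which is unique. The first row of $L[j]$ is $(L_{11},0,\dots,0)$, so
$$
r_{pq}(X,Y)=L_{11}U_{pp}\,r_{pq}(Z,Z').
$$
This gives the first identity. The second follows from $X[r]=L[r]Z[r]U[r]$. ∎

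**Proof of Lemma 4.3.** Let $F\subset\mathbb R^j$ be the range of $Z'[j,q]$. It is a uniformly distributed subspace of dimension $q$, and $\dim F^\perp=p-1$. The vector $e_\alpha$ spans the null space of $\Pi_{F^\perp}Z[j,p]$.

Given $Z'$, the matrices $\Pi_{F^\perp}Z[j,p]$ and $\Pi_FZ[j,p]$ are independent. So, given $Z'$, the vector $Z[j,p]e_\alpha$ has law $N(0,\Pi_F)$. Unconditionally, it has length $\chi_q$ and an independent uniform direction in $\mathbb R^j$. Taking its first $m$ coordinates proves the first claim.

Write the Beta variable as $\chi_m^2/(\chi_m^2+\chi_{j-m}^2)$. Since $q>m$ and $j<4m$, Chebyshev's inequality gives
$$
\mathbb P(\|u_\alpha\|^2<m/32)\le C/m. \tag{7}
$$

We turn to (6). Up to scale, $\hat u_\alpha$ consists of the first $m$ coordinates of a vector spanning $\operatorname{range}Z[j,p]\cap\operatorname{range}Z'[j,q]$. This description is symmetric in $(Z,p)$ and $(Z',q)$. We may therefore assume that $\alpha'=(p',q')$ satisfies $t:=p'-p=\|\alpha-\alpha'\|_\infty\ge1$.

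Let $O$ be an independent Haar orthogonal $p'\times p'$ matrix. Obtain $\widetilde Z$ from $Z$ by multiplying its first $p'$ columns on the right by $O$. Then $(\widetilde Z,Z')$ has the same law as $(Z,Z')$. The span of these columns is unchanged, so $\hat u_{\alpha'}$ is unchanged up to sign.

Consider the subspace
$$
H=\{w\in\mathbb R^{p'}:Z[j,p']w\in F\}.
$$
It is determined by $(Z,Z')$ and has dimension $p'-(p-1)=t+1$. For the pair $(\widetilde Z,Z')$, we have $u_\alpha=Z[m,p']w$, where $w$ is a unit vector spanning $H\cap\operatorname{range}O[p',p]$.

Given $(Z,Z')$, the law of this line is invariant under all orthogonal maps that preserve $H$. Hence $\mathbb E[ww^T\mid Z,Z']=\Pi_H/(t+1)$. By (F3),
$$
\mathbb E\langle u_\alpha,\hat u_{\alpha'}\rangle^2\le\frac{\mathbb E\|Z[m,p']\|^2}{t+1}\le\frac{Cm}{t+1}.
$$
Together with (7), this gives $\mathbb E\langle\hat u_\alpha,\hat u_{\alpha'}\rangle^2\le C/m+C/(t+1)$. Since $t+1\le m$, (6) follows. ∎

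**Proof of Lemma 4.4.** Since $\xi=e_\alpha/e_{\alpha,p}$,
$$
\log r_{pq}(Z,Z')^2=\log\|u_\alpha\|^2+\log\hat u_{\alpha,1}^2-\log e_{\alpha,p}^2 .
$$
Averaging over $\alpha$ gives a decomposition $R(Z,Z')=S_1+S_2-S_3$.

*The term $S_1$.* By Lemma 4.3 and (F1), $\log\|u_\alpha\|^2$ has mean $\ell_q+\ell_m-\ell_j$ and variance at most $12/m$. Minkowski's inequality gives $\operatorname{Var}S_1\le12/m$.

*The term $S_2$.* Multiply the first $m$ rows of both $Z$ and $Z'$ on the left by the same independent Haar matrix $O$. This preserves their joint law. Since $j\ge m$, it leaves each $e_\alpha$ unchanged and sends $\hat u_\alpha$ to $O\hat u_\alpha$. Thus $S_2$ has the law of
$$
\Gamma(\theta)=m^{-2}\sum_\alpha\log\langle\theta,\hat u_\alpha\rangle^2,
$$
where $\theta$ is an independent uniform unit vector in $\mathbb R^m$.

Condition on the vectors $\hat u_\alpha$. The mean of $\Gamma(\theta)$ is the constant $\ell_1-\ell_m$. For $g\sim N(0,I_m)$, we have $\Gamma(g)=\Gamma(g/\|g\|)+\log\|g\|^2$, and the two summands are independent. So the conditional variance of $\Gamma(\theta)$ is at most that of $\Gamma(g)$. By (F4) and (6),
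$$
\operatorname{Var}S_2\le\frac6{m^4}\sum_{\alpha,\alpha'}\mathbb E\langle\hat u_\alpha,\hat u_{\alpha'}\rangle^2
\le\frac C{m^2}\Big(1+\sum_{t=1}^{m-1}\frac{8t}{t+1}\Big)\le\frac Cm .
$$

*The term $S_3$.* Multiply the first $p$ columns of $Z$ on the right by an independent Haar matrix $O$. This sends $e_\alpha$ to $\pm O^Te_\alpha$. It leaves $e_{\alpha',p'}^2$ unchanged whenever $p'>p$. Hence $e_{\alpha,p}^2$ is distributed as a squared coordinate of a uniform unit vector in $\mathbb R^p$, and is independent of $e_{\alpha',p'}^2$ for $p'>p$.

By (F1), $\log e_{\alpha,p}^2$ has mean $\ell_1-\ell_p$ and variance at most $6$. Only a fraction $1/m$ of the pairs $(\alpha,\alpha')$ have $p=p'$, so $\operatorname{Var}S_3\le6/m$.

Combining the three means and applying Minkowski's inequality completes the proof. ∎

**Proof of Theorem 4.1.** Write $X=LZU$, $Y=LZ'U'$ and $Y'=L'Z''U$. Apply Lemma 4.2 to $(X,Y)$ and to $(X^T,Y'^T)$. Since $L_{11}^2=A_{11}$ and $U_{11}^2=B_{11}$,
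$$
T-\log(A_{11}B_{11})=R(Z,Z')+R(Z^T,Z''^T)-D(Z)-c_m .
$$
By (F1) and (F2), $D(Z)$ has mean $m^{-1}\sum_{p\in I}\ell_p$ and variance at most $C(\log m)/m^2$. Lemma 4.4 shows that the right side has mean zero. Minkowski's inequality bounds its variance by $C/m$. ∎

## Appendix B. Proofs of Theorems 3.1–3.3

**Proof of Theorem 3.1.** Stationarity gives $k_i(-x,-x')=k_i(x,x')$. Expanding the covariances yields
$$
\operatorname{Cov}(X^{\sigma,\tau}_{ij},X^{\sigma',\tau'}_{i'j'})=\mathbf 1\{\sigma=\sigma',\tau=\tau'\}\,A^\sigma_{ii'}B^\tau_{jj'},
$$
where $A^\sigma_{ii'}=\frac12[k_1(x_i,x_{i'})+\sigma k_1(x_i,-x_{i'})]$ and $B^\tau$ is defined likewise. So the four components are independent. The parity transformation is invertible, so $A^\sigma,B^\tau\succ0$ by (A1).

Let $V^{\sigma,\tau}=A^\sigma_{11}B^\tau_{11}$ and $\Delta^{\sigma,\tau}=T^{\sigma,\tau}-\log V^{\sigma,\tau}$. Theorem 4.1 and the independence of the paths give $\mathbb E(\Delta^{\sigma,\tau})^2\le C/(nm)$. For $a,b\in\{0,1\}$,
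$$
\sum_{\sigma,\tau}\sigma^a\tau^bV^{\sigma,\tau}=K(2ax_1,2by_1).
$$
In particular, $\sum_{\sigma,\tau}V^{\sigma,\tau}=K(0)$. Therefore
$$
|\widehat K(h)-K(h)|\le K(0)\max_{\sigma,\tau}\big|e^{\Delta^{\sigma,\tau}}-1\big| .
$$
The risk bound follows from $\min\{1,|e^\Delta-1|\}\le2|\Delta|$, and the tail bound from Markov's inequality. ∎

**Proof of Theorem 3.2.** Let $\phi(h)=\prod_i(1-|h_i|/\delta)_+$, which is positive definite. Take $\delta$ so small that its Gram matrices on the two factors of the design are identity matrices. Let $k_2=\phi+1$ and $k_1=\phi+\rho$, where $\rho\in\{1,1+\epsilon\}$ and $\epsilon=(nM)^{-1/2}$.

After multiplication on the right by $B^{-1/2}$, the data are $nM$ independent $N(0,I_M+\rho\mathbf 1\mathbf 1^T)$ vectors. The Kullback–Leibler divergence of the second model from the first is
$$
\frac{nM}2\big(s-\log(1+s)\big)\le\frac14,\qquad s=\frac{\epsilon M}{1+M}.
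$$
By Pinsker's inequality, their TV distance is less than $1/2$. The two values of $K(z,z')$ differ by at least $\epsilon$, and $K(0)\le6$. Under one of the two models, the error is thus at least $\epsilon/2$ with probability at least $1/4$. The risk is then at least $\epsilon^2/576$. ∎

**Proof of Theorem 3.3.** Let $V^{\sigma,\tau}=k_1(a_\sigma,a_\sigma)k_2(b_\tau,b_\tau)$. By polarization, $\sum\sigma\tau V^{\sigma,\tau}=K(z,z')$. Also, $\sum V^{\sigma,\tau}$ is an average of variances at design points, so it is at most $\kappa$. Theorem 4.1 applies with $Y'=Y$, and the rest is as in the proof of Theorem 3.1. ∎

## Appendix C. Proof of Theorem 3.4

### C.1. Parts (a), (b) and (d)

For (a), double one eigenvalue in the Karhunen–Loève expansion. This changes the kernel but gives an equivalent law for any finite number of paths.

For (b) and (d), we first show that a path reveals which Gram matrices are nonsingular. Consider one factor $k_1$, and treat the product of the others as a second factor. By continuity and infinite rank, each factor has arbitrarily large nonsingular Gram matrices on rational points.

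Let $a_1,\dots,a_r$ be finite linear combinations of point evaluations. If their Gram matrix under $k_1$ is singular, then the functions $f(a_i,\cdot)$ are almost surely linearly dependent on the rational points. If it is nonsingular, they are almost surely linearly independent there, because a suitable $r\times r$ matrix of their values has the form $LZU$.

We can thus tell whether $k_1(a,a)=0$. If it is not zero, we can extend $a$ greedily by rational points to an infinite list with nonsingular Gram matrices. Under each kernel, this list almost surely equals a deterministic one.

For (b), apply Theorem 4.1 to two paths, using such lists beginning with $a_\sigma$ and $b_\tau$. Along $m=2^i$, Chebyshev's inequality and the Borel–Cantelli lemma give $e^T\to V^{\sigma,\tau}$ almost surely. Polarization then gives $K(z,z')$.

By the Feldman–Hájek theorem, two Gaussian laws are either equivalent or mutually singular. If distinct kernels gave equivalent laws for one path, they would do so for two paths, contradicting what we have just proved.

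For (d), group the last $d-2$ coordinates into a third factor. Choose lists $(y_i)$ and $(w_j)$ with nonsingular Gram matrices for the second and third factors. For a functional $a$ with $k_1(a,a)>0$, let $S_a=(f(a,y_i,w_j))_{i,j\le r}$. Then $S_a=k_1(a,a)^{1/2}LZ_aU$, where $Z_a$ is standard and $L,U$ do not depend on $a$. By (F1) and (F2), for two such functionals,
$$
\frac1r\log\Big(\frac{\det S_a}{\det S_{a'}}\Big)^2-\log\frac{k_1(a,a)}{k_1(a',a')}
$$
has mean zero and variance at most $C(\log r)/r^2$. It therefore tends to zero almost surely.

By polarization, the path determines $k_1$ up to a scalar. By symmetry it determines every factor up to a scalar. Finally, use $k_1$ to whiten the values of $f$ along a line on which $f$ does not vanish identically. This gives an infinite i.i.d. Gaussian sequence, and its variance fixes the remaining scalar.

### C.2. Part (c)

We construct two priors that separate the functionals in (c), but whose mixture laws are at TV distance less than one.

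*The priors.* Let $\varphi_i(x)=\cos(i\pi(x+1)/2)$ for $i\ge1$. These functions are orthonormal on $[-1,1]$. We take
$$
f(x,y)=\sum_{i,j}X_{ij}\varphi_i(x)\varphi_j(y),\qquad X=LZU,
$$
where $Z$ is an infinite standard matrix and $L,U$ are random infinite triangular matrices independent of $Z$. Under prior 0, let $L[2]=I_2$. Under prior 1, let $L[2]=\operatorname{diag}(1/2,1)$. Under both, let $U[2]=I_2$.

Fix $\delta\in(0,1)$, and let $\eta_i=\delta/(i\cdot i!)$. For $i\ge3$, set
$$
L[i]=\begin{pmatrix}L[i-1]&0\\ g_i^TL[i-1]&s_i\end{pmatrix},\qquad
U[i]=\begin{pmatrix}U[i-1]&U[i-1]g_i'\\0&s_i'\end{pmatrix}.
$$
Here $g_i,g_i'$ are uniform on $[-\eta_i,\eta_i]^{i-1}$. The variable $s_i'$ has a uniform random sign, and $\log(s_i/|s_i'|)$ is uniform on $[0,\Lambda_i]$. All these variables are independent. The numbers $s_i\in(0,\eta_i]$ and $\Lambda_i>0$ are deterministic, are common to both priors, and are chosen below.

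By induction, row $i$ of $L$ and column $i$ of $U$ have norm at most $\delta/i!$ for $i\ge3$. So the series for $f$ converges uniformly almost surely. Given $(L,U)$, the process is separable, with
$$
k_1(x,x')=\sum_{i,i'}(LL^T)_{ii'}\varphi_i(x)\varphi_{i'}(x'),
$$
and with $k_2$ defined likewise from $U^TU$. Both factors are entire. They have infinite rank because all leading blocks of $LL^T$ and $U^TU$ are nonsingular.

We have $\varphi_i(-1)=1$ and $\varphi_i(1)=(-1)^i$. Up to $O(\delta)$, the variance and the correlation in (c) therefore equal $(4,0)$ under prior 0 and $(5/2,3/5)$ under prior 1.

*The mixture laws.* Write
$$
X[i]=\begin{pmatrix}P&b\\a^T&X_{ii}\end{pmatrix},\qquad
Z[i]=\begin{pmatrix}Z[i-1]&z'\\z^T&Z_{ii}\end{pmatrix},
$$
and define
$$
W_i=\big(P^{-T}a,\ P^{-1}b,\ X_{ii}-a^TP^{-1}b\big).
$$
The array $X$ is a function of $(X[2],W_3,W_4,\dots)$. Block multiplication gives
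$$
W_i=\big(g_i+s_iv,\ g_i'+s_i'v',\ s_is_i'\omega\big),
$$
where
$$
v=P^{-T}U[i-1]^Tz,\qquad v'=P^{-1}L[i-1]z',\qquad \omega=Z_{ii}-z^TZ[i-1]^{-1}z'.
$$
Almost surely, $\omega\neq0$.

Let $\mathcal G_i$ be generated by $Z$, $L[i-1]$ and $U[i-1]$. It determines $X[i-1]$, $v$, $v'$ and $\omega$, and it is independent of $(g_i,g_i',s_i')$. Let $\nu_i$ be the law of $(g_i,g_i',s_is_i')$, which is the same under both priors.

Given $\mathcal G_i$, multiplication by $\omega$ preserves the uniform sign of the third component of $W_i$, and shifts its uniform log modulus by $\log|\omega|$. Given also $s_i'$, the first two components are uniform on translated cubes. Since $|s_i'|\le s_i$,
$$
\mathrm{TV}\big(\mathcal L(W_i\mid\mathcal G_i),\nu_i\big)\le
\min\Big\{1,\ \frac{s_i(\|v\|_1+\|v'\|_1)}{2\eta_i}+\frac{\big|\log|\omega|\big|}{\Lambda_i}\Big\}.
$$
The law of $(v,v',\omega)$ does not depend on $s_i$ or $\Lambda_i$. By dominated convergence, we can choose $s_i$ and $\Lambda_i$, for $i=3,4,\dots$ in turn, so that the right side has expectation at most $\delta2^{-i}$ under both priors.

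Now replace the conditional laws one at a time. Under either prior, the law of $(X[2],W_3,W_4,\dots)$ is within TV distance $\delta$ of $\mathcal L(X[2])\otimes\nu_3\otimes\nu_4\otimes\cdots$. The two laws of $X[2]$ have positive densities, so their TV distance is some $\vartheta<1$ that does not depend on $\delta$. The two mixture laws of $f$ are thus at distance at most $\vartheta+2\delta$, which is less than one for small $\delta$.

For small $\delta$, thresholding a consistent estimator of either functional would distinguish the two mixtures with error tending to zero, by dominated convergence. This is a contradiction. ∎

## Appendix D. Proof of Theorem 5.1

In this appendix, $\lesssim$ hides constants depending on $d$, $K(0)$ and the noise variance.

Let $F_m$ be the matrix of exact averages of $f$ over the chosen cells. Then $F_m\sim\mathrm{MN}(A_m,B_m)$, where $A_m$ and $B_m$ contain the averages of $k_1$ and $k_2$ over pairs of cubes.

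For $w\ne0$, we have $w^TA_mw=\int|\hat g|^2d\mu_1$, where $\mu_1$ is the spectral measure of $k_1$ and $g$ is a nonzero step function with compact support. The Fourier transform $\hat g$ is real analytic, so its zero set is closed and has Lebesgue measure zero. By (A3), $A_m\succ0$, and likewise $B_m\succ0$. Put $\lambda_m=\lambda_{\min}(A_m)\lambda_{\min}(B_m)$.

The proof of Theorem 3.1 uses only invariance under reflection, which the cell averages inherit. Let $K_m(h)$ be the covariance between the averages over the first cell and over its negative. Cell averages have variance at most $K(0)$, so for $0<t\le1$,
$$
\mathbb P\big(|\widehat K(F_m)-K_m(h)|>tK(0)\big)\le C/(mt^2). \tag{8}
$$
Also, $|K_m(h)-K(h)|\le\Omega(1/m)$, where $\Omega$ is the modulus of continuity of $K$ for the $\ell_\infty$ distance.

Given $f$, the matrix $\widehat F_m$ is unbiased for $F_m$. Each entry of $\widehat F_m-F_m$ has second moment at most $(8m)^d(K(0)+\operatorname{Var}\varepsilon_1)/N$. Since $d\ge2$,
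$$
\mathbb E\|\widehat F_m-F_m\|_F\lesssim m^dN^{-1/2},\qquad
\mathbb E\|\widetilde F_m-F_m\|_F\lesssim m^dN^{-1/3}. \tag{9}
$$

*Case 1: $\lambda_m\ge N^{-1/2}$.* Put $\eta=N^{-1/3}$. Conditioning on $(F_m,\widehat F_m)$ and comparing shifted Gaussians gives
$$
\mathrm{TV}(\widetilde F_m,F_m+\eta G_m)\le\mathbb E\|\widehat F_m-F_m\|_F/\eta\lesssim m^dN^{-1/6}.
$$
Adding $\eta G_m$ multiplies each of the $(8m)^2$ covariance eigenvalues of $F_m$ by at most $1+\eta^2/\lambda_m$. Pinsker's inequality gives
$$
\mathrm{TV}(F_m+\eta G_m,F_m)\le8m\eta^2/\lambda_m\le8mN^{-1/6}.
$$
So (8) holds for $\widetilde F_m$ with an additional term of order $m^dN^{-1/6}$.

*Case 2: $\lambda_m<N^{-1/2}$.* Testing $F_m$ against a bottom eigenvector of $A_m$ gives $\mathbb Es_{\min}(F_m)^2\le\lambda_{\min}(A_m)\operatorname{tr}B_m$. The same holds with $A_m$ and $B_m$ exchanged. Multiplying the two bounds,
$$
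\big(\mathbb Es_{\min}(F_m)^2\big)^2\le\lambda_m(8m)^2K(0).
$$
With (9), this gives $\mathbb Es_{\min}(\widetilde F_m)\lesssim m^dN^{-1/8}$. So level $m$ is accepted with probability $\lesssim m^dN^{-1/16}$.

In both cases,
$$
\mathbb P\big(m\text{ is accepted and }|\widehat K(\widetilde F_m)-K_m(h)|>tK(0)\big)\lesssim\frac1{mt^2}+m^dN^{-1/16}. \tag{10}
$$

Next we bound the probability of rejection. In a standard $r\times r$ matrix $Z$, the distance from a column to the span of the others is distributed as $|N(0,1)|$. Moreover, $s_{\min}(Z)$ is at least $r^{-1/2}$ times the least of these distances. Hence $\mathbb P(s_{\min}(Z)\le\epsilon)\le r^{3/2}\epsilon$. Writing $F_m=LZU$ gives $s_{\min}(F_m)\ge\lambda_m^{1/2}s_{\min}(Z)$. With (9), we obtain
$$
\mathbb P(m\text{ is rejected})\lesssim m^{3/2}\lambda_m^{-1/2}N^{-1/16}+N^{-1/32}.
$$

If level $m$ is accepted, the selected level is at least $m$. Summing (10) over the levels from $m$ to $N^{1/(32d)}$ shows that, for every level $m$,
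$$
\mathbb P\big(|\widetilde K_N(h)-K(h)|>tK(0)+\Omega(1/m)\big)\lesssim
\frac1{mt^2}+\frac{m^{3/2}}{\lambda_m^{1/2}N^{1/16}}+N^{-1/32}. \tag{11}
$$
Letting $N\to\infty$ and then $m\to\infty$ proves consistency.

For the rate, let $x_i$ now denote the centers of the chosen cubes, and let $\operatorname{sinc}u=\sin u/u$. The step function above satisfies
$$
|\hat g(\omega)|=\Big|\sum_iw_ie^{\mathrm i\langle\omega,x_i\rangle}\Big|\prod_l\Big|\operatorname{sinc}\frac{\omega_l}{8m}\Big|.
$$
On $[-4\pi m,4\pi m]^{d_1}$, the exponentials are orthogonal and each sinc factor is at least $2/\pi$. The lower bound on the spectral density thus makes $\lambda_{\min}(A_m)$ at least a constant multiple of $m^{d_1-\gamma}$. The same argument applies to $B_m$, so $\lambda_m^{-1}$ grows at most polynomially in $m$.

In (11), take $t=m^{-1/4}$ and let $m$ be of the order of a sufficiently small power of $N$. The right side then tends to zero, and Hölder continuity bounds $\Omega(1/m)$ by a negative power of $N$. ∎
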